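# Penalized Partial Likelihood in the Cox Model: Optimal Rates for Bounded Regression Functions of Low Smoothness

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The penalized partial likelihood estimator is studied in the counting process version of the Cox model, with $d$ time dependent covariates whose at-risk density is bounded above and below. O'Sullivan obtained optimal rates in Sobolev norms for regression functions of smoothness $s>5d/2$, and suggested that $s>3d/2$ should suffice. It is shown here that for thin plate and other differential penalties of order $m>d/2$ no such lower bound is needed: the minimax rates are attained for bounded regression functions of every smoothness $0<s\le m$. Under the corresponding Hölder condition, the pointwise and uniform rates of nonparametric regression are also attained. If the penalty is only assumed equivalent to a Sobolev norm, the Sobolev rates hold for $d/2\le s\le m$. At the usual choice of smoothing parameter they can fail for each $s<d/2$. The main tool is a uniform bound on the estimator which does not require the true function to be smooth.

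*AMS subject classifications.* Primary 62G05; secondary 62G20, 62N02.

*Key words and phrases.* Counting Process, Penalized Partial Likelihood, Thin Plate Spline, Weighted Energy Estimate, Rates of Convergence.

## 1. Introduction

In the proportional hazards model of Cox[4], an individual with covariate process $X(t)\in\mathbb R^d$ fails with intensity

$$\lambda(t;X(t))=\lambda_0(t)\exp\{\theta_0(X(t))\}, \tag{1.1}$$

where neither $\lambda_0$ nor $\theta_0$ is known. O'Sullivan[11,12] proposed estimating $\theta_0$ by minimizing

$$l_{n\mu}(\theta)=-n^{-1}\log L_n(\theta)+\mu J(\theta),\qquad \mu>0. \tag{1.2}$$

Here $L_n$ is the partial likelihood and $J$ is a quadratic roughness penalty of order $m$. Write $\mu=h^{2m}$, so that $h$ acts as a bandwidth, and let $s$ be the Sobolev smoothness of $\theta_0$.

Theorem 2.3 of the report [11] bounds the bias and the random error in Sobolev norms of order $r<(s-d/2)/2$. It assumes $m>3d/2$, $s>3d/2$, and $nh^{6d+\epsilon}\to\infty$ for some $\epsilon>0$. The last condition admits the optimal bandwidth only if $s>5d/2$. A remark in [11] suggests that $5d/2$ could be lowered to $3d/2$.

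Later work reaches smoothness above $d/2$. The closest result is that of Underwood, Reeve, Feng, Lambert, Mukherjee and Samworth[18]. They prove minimax optimal finite sample $L_2$ bounds for general reproducing kernel penalties, assuming that the covariates are constant in time and that $\theta_0$ lies in the kernel's Hilbert space. For Sobolev kernels this is the case $s=m>d/2$, with $nh^{2d}$ large. Huang, Kooperberg, Stone and Truong[7] allow time dependent covariates, but treat unpenalized spline estimators, again with $s>d/2$. For other non-quadratic criteria, Marteau-Ferey, Ostrovskii, Bach and Rudi[9] take the target in the Hilbert space, and the embedding condition of Kalogridis[8] amounts to $s>d/2$. For least squares, by contrast, the optimal rates are known down to $s>0$; see Fischer and Steinwart[5] and Zhang, Li, Lu and Lin[21].

The number $d/2$ arises because a linearization such as that of Cox and O'Sullivan[3] needs the estimator to stay bounded. Sobolev's inequality converts an $L_2$ error $h^s$ into a uniform error $h^{s-d/2}$, which is of no use when $s<d/2$. In every dimension this excludes a relative risk with a jump across a smooth surface, for which $s<1/2$.

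The present paper removes the restriction for differential penalties, including the thin plate penalty. For these, O'Sullivan's bias and variability bounds are proved for bounded $\theta_0$, all $m>d/2$, all $0<s\le m$ and all $0\le r\le s$, provided $h\to0$ and $nh^d/\log n\to\infty$. The estimator is not truncated or constrained to be bounded. Pointwise and uniform rates follow for Hölder functions. For the larger class of penalties admitted in [11], the bounds are proved for $s\ge d/2$ when $nh^{2d}$ is bounded below, and an example shows that $d/2$ cannot be lowered in that class.

Several standard devices are used: localization by convexity (van de Geer[20]), comparison of discrete and continuous norms (Utreras[19]), the hyperbolic cosine method of Pinelis[14], and conjugation by exponential weights (Combes and Thomas[2]). For least squares, Peng[13] obtains uniform rates from local perturbations. Also for least squares, Hou and Li[6] show that an equivalent norm can spoil the *pointwise* bias by coupling an oscillation to a local direction. The example in §6 uses a coupling of this kind. There it spoils even the $L_2$ rate, which does not happen for least squares.

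Assumptions and results are stated in §2, and §3 collects inequalities for Sobolev functions. General penalties are treated in §4 and differential penalties in §5. Lower bounds are in §6.

## 2. Basic Definitions and the Main Asymptotic Results

### 2.1. The Counting Process Model

The framework is that of Andersen and Gill[1], on the time interval $[0,1]$. Individual $i$ has a counting process $N_i$, a predictable at-risk indicator $Y_i$ and a predictable covariate process $X_i$. The intensity of $N_i$ is

$$\lambda_i(t)=Y_i(t)e^{\theta_0(X_i(t))}\lambda_0(t).$$

Thus the $M_i=N_i-\int_0^\cdot\lambda_i\,dt$ are orthogonal martingales, and no two $N_i$ jump together. Put $\bar N=n^{-1}\sum_iN_i$ and $\Lambda_0(t)=\int_0^t\lambda_0$. The constants $0<k_1<k_2<\infty$ are fixed throughout.

**Assumption A. (Measurement Model)**

(i) *The $(N_i,Y_i,X_i)$ are independent copies of a triple $(N,Y,X)$.*

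(ii) *$X(t)$ takes values in a bounded Lipschitz domain $\Omega\subset\mathbb R^d$.*

(iii) *For each $t$, the measure $\pi^0_t(\cdot)=\Pr\{Y(t)=1,\ X(t)\in\cdot\}$ has a density on $\Omega$ with values in $[k_1,k_2]$.*

(iv) *$k_1\le\Lambda_0(1)\le k_2$.*

No continuity of the density or of the covariate paths is required.

### 2.2. The Penalty and the Parameter Space

Let $\|\cdot\|_r$ be the norm of the Sobolev space $W_2^r(\Omega)$, $r\ge0$. In particular $\|\cdot\|_0$ is the $L_2$ norm. The supremum norm is $\|\cdot\|_\infty$.

**Assumption B. (Parameter Space)**

(i) *$\Theta$ consists of the functions in $W_2^m(\Omega)$ with integral zero, where $m>d/2$.*

(ii) *$J(u,v)$ is a symmetric nonnegative bilinear form on $\Theta$, and $J(u)=J(u,u)$ satisfies*
$$k_1\|u\|_m^2\le J(u)+\|u\|_0^2\le k_2\|u\|_m^2 .$$

(iii) *$\theta_0$ has integral zero, $\|\theta_0\|_\infty\le k_2$, and $0<s\le2m$. If $s\le m$, then $\|\theta_0\|_s\le k_2$. If $s>m$, then $\|\theta_0\|_m\le k_2$ and $|J(\theta_0,u)|\le k_2\|u\|_{2m-s}$ for all $u\in\Theta$.*

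For $s>m$ the condition is the dual form of membership in the penalty information scale of [11]. As in Lemma 3.4 there, it can entail boundary conditions. For the local results, B(iii) is replaced by a Hölder condition.

(iii′) *$\theta_0$ has integral zero and $0<s\le m$. With $k=\lceil s\rceil-1$, $\theta_0$ extends to a function on $\mathbb R^d$ whose derivatives of order at most $k$ are bounded by $k_2$, and whose derivatives of order $k$ are $(s-k)$-Hölder with constant $k_2$.*

**Assumption C. (Differential Penalty)** *The order $m$ is an integer, and*
$$J(u,v)=\sum_{1\le|\alpha|,|\beta|\le m}\int_\Omega a_{\alpha\beta}\,D^\alpha u\,D^\beta v\,dx$$
*with measurable coefficients $a_{\alpha\beta}=a_{\beta\alpha}$ bounded in absolute value by $k_2$.*

The thin plate penalty $J_0(u)=\sum_{|\alpha|=m}\frac{m!}{\alpha!}\int_\Omega(D^\alpha u)^2$ satisfies B(ii) and C.

**Asymptotic Notation**

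The smoothing parameter is a deterministic sequence $\mu=h^{2m}$ with

$$h\to0,\qquad nh^d/\log n\to\infty. \tag{2.1}$$

Put $\varepsilon_n=h^s+(nh^d)^{-1/2}$. Positive constants $c,C$ may change from line to line. Unless stated otherwise they depend only on $\Omega,m,s,r,k_1,k_2$. The relation $a\lesssim b$ means $a\le Cb$ for large $n$, and $a\approx b$ means $a\lesssim b\lesssim a$. All bounds, including those written with $O_p$, are uniform over models and penalties that satisfy the assumptions with the given constants.

### 2.3. The Criterion and its Derivatives

Write $\pi(f)=\int f\,d\pi$. The empirical risk and event measures are

$$\pi_{nt}(f)=\frac1n\sum_iY_i(t)f(X_i(t)),\qquad \eta_n(f)=\frac1n\sum_i\int_0^1f(X_i(t))\,dN_i(t).$$

Call $(\pi_{nt},\bar N,\eta_n)$ the *sample triple*. The *limiting triple* is $(\pi_t^0,A^0,\eta^0)$, where

$$dA^0(t)=\pi_t^0(e^{\theta_0})\,d\Lambda_0(t),\qquad \eta^0(f)=\int_0^1\pi_t^0(fe^{\theta_0})\,d\Lambda_0(t).$$

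For either triple $(\pi_t,A,\eta)$ define

$$l(\theta)=\int_0^1\log\pi_t(e^\theta)\,dA(t)-\eta(\theta).$$

The two versions are denoted $l_n$ and $l_\infty$. They are convex. Since $A$ and $\eta$ have the same total mass, they are unchanged when a constant is added to $\theta$. The estimator $\hat\theta_{n\mu}$ minimizes $l_{n\mu}=l_n+\mu J$ over $\Theta$, and $\theta_\mu$ minimizes $l_\infty+\mu J$. This $l_{n\mu}$ differs from (1.2) only by a term free of $\theta$.

Let $P_{\theta t}f=\pi_t(fe^\theta)/\pi_t(e^\theta)$, with $0/0=0$. Then

$$l'(\theta)f=\int P_{\theta t}f\,dA-\eta(f),\qquad l''(\theta)(f,g)=\int\operatorname{Cov}_{P_{\theta t}}(f,g)\,dA, \tag{2.2}$$

$$\mathcal D(\theta;f):=l(\theta+f)-l(\theta)-l'(\theta)f=\int\log P_{\theta t}\big(e^{f-P_{\theta t}f}\big)\,dA. \tag{2.3}$$

The centered score $Z_\theta=l_\infty'(\theta)-l_n'(\theta)$ is a finite signed measure on $\Omega$. As $l'_\infty(\theta_0)=0$, the measure $Z=Z_{\theta_0}$ equals $-l_n'(\theta_0)$.

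### 2.4. Main Asymptotic Results

**Theorem 2.1. (Convergence in Sobolev Norms)** *Let Assumptions A and B and (2.1) hold. Suppose that either*

(a) *Assumption C holds, or*

(b) *$s\ge d/2$ and $nh^{2d}\ge k_1$.*

*Then $\theta_\mu$ exists and is unique for large $n$, and $\hat\theta_{n\mu}$ exists and is unique with probability tending to one. Moreover,*

$$\text{(i)}\quad\|\theta_\mu-\theta_0\|_r^2\lesssim\mu^{(s-r)/m},\qquad 0\le r\le\min(s,m),$$

$$\text{(ii)}\quad\|\hat\theta_{n\mu}-\theta_\mu\|_r^2=O_p\big(n^{-1}\mu^{-(2r+d)/(2m)}\big),\qquad0\le r\le m.$$

*In particular, if $\mu\approx n^{-2m/(2s+d)}$ and $0\le r\le\min(s,m)$, then*

$$\|\hat\theta_{n\mu}-\theta_0\|_r^2=O_p\big(n^{-2(s-r)/(2s+d)}\big).$$

Proof: Existence and uniqueness are in Theorem 4.4. By Theorem 4.6, (i) and (ii) hold once $\|\theta_\mu\|_\infty\lesssim1$ and $\|\hat\theta_{n\mu}\|_\infty=O_p(1)$. These bounds are given by Theorem 5.2 in case (a) and by Corollary 4.5 in case (b). *Q.E.D.*

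**Theorem 2.2. (Pointwise and Uniform Convergence)** *Let A, B(i), B(ii), B(iii′), C and (2.1) hold, and let $|\alpha|<\min(s,m-d/2)$. Then, for each $x\in\Omega$,*

$$|D^\alpha(\hat\theta_{n\mu}-\theta_0)(x)|=O_p\big(h^{-|\alpha|}\varepsilon_n\big),$$

*and*

$$\|D^\alpha(\hat\theta_{n\mu}-\theta_0)\|_\infty=O_p\Big(h^{-|\alpha|}\Big\{h^s+\sqrt{\frac{\log n}{nh^d}}\Big\}\Big).$$

The proof is in §5.2. The best choices of $h$ give $n^{-(s-|\alpha|)/(2s+d)}$ and $(\log n/n)^{(s-|\alpha|)/(2s+d)}$. These are the optimal regression rates; see Stone[16] and Tsybakov[17].

For lower bounds, the *uniform model* is the following instance of Assumption A. The covariate is constant in time and uniform on $\Omega$, $\lambda_0=1$, and each individual is followed until failure or time 1.

**Theorem 2.3. (Assumption C Cannot Be Omitted Below $d/2$)** *Let $m>d/2$ be an integer, $0<s<d/2$, $0\le r\le s$ and $h=n^{-1/(2s+d)}$. Let $0<\gamma<1$ and $b_n\to\infty$. There are a penalty $J$ with $(1-\gamma)J_0\le J\le(1+\gamma)J_0$ and a continuous $\theta_0$, satisfying Assumption B, such that in the uniform model*

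$$\limsup_{n\to\infty}\ \Pr\Big\{\|\hat\theta_{n\mu}-\theta_0\|_r\ge b_n^{-1}\,h^{\,s-r-(m-r)(d-2s)/(2m+d)}\Big\}=1.$$

The proof is in §6.2.

**Remarks.**

(i) In the notation of [11], $r=bm$ and $s=pm$. Case (b) confirms the suggestion made there, for the same class of penalties and with $d/2$ in place of $3d/2$. Case (a) covers every positive smoothness up to $m$.

(ii) For $0\le r<s\le m$ the rate in Theorem 2.1 is minimax (Theorem 6.1). Apart from the logarithm, (2.1) is just the requirement that $\varepsilon_n\to0$.

(iii) The exponent in Theorem 2.3 matches the upper bound in Corollary 4.5. For $r=0$ it is negative when $s<md/(4m+d)$. An arbitrarily small relative change in the thin plate penalty can therefore destroy $L_2$ consistency. This concerns the stated smoothing parameter; other choices are not examined.

## 3. A Mixed $L_1$–$L_2$ Scale

The partial likelihood is quadratic near its optimum but can grow linearly far from it. Errors will first be measured by a functional with the same behavior. Let

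$$H(y)=\min_{a+b=y}(a^2+|b|),\qquad F(u)=\int_\Omega H(u)\,dx,\qquad \Phi(u)=F(u)+\mu J(u).$$

This $H$ is Huber's function: $H(y)=y^2$ for $|y|\le\frac12$, and $H(y)=|y|-\frac14$ otherwise. It is even and convex, and

$$\frac{y^2}{1+2|y|}\le H(y)\le\min(y^2,|y|),\qquad H(y+y')\le2H(y)+2H(y'). \tag{3.1}$$

Every $u\in L_1$ splits as $u=u'+u''$ with $F(u)=\|u'\|_0^2+\|u''\|_{L_1}$. In particular $\|u\|_{L_1}\lesssim F(u)^{1/2}+F(u)$.

### 3.1. Wavelet Decomposition

The following facts are standard. There is a linear extension operator $\mathcal E$ from $\Omega$ to $\mathbb R^d$ which is bounded on every $L_p$, $1\le p\le\infty$, and on every $W_2^r$ (Stein[15], Chapter VI, and interpolation). Put $[u]_\rho=\|u\|_0+\rho^m\|u\|_m$. For $0<\rho\le1$, the interpolation and imbedding inequalities are

$$\|u\|_r\lesssim\rho^{-r}[u]_\rho\quad(0\le r\le m),\qquad \|D^\alpha u\|_\infty\lesssim\rho^{-|\alpha|-d/2}[u]_\rho\quad(|\alpha|<m-\tfrac d2). \tag{3.2}$$

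Fix a compactly supported orthonormal wavelet basis of $L_2(\mathbb R^d)$, of integer smoothness greater than $m$ (Meyer[10]). Let $\Pi_j$ and $Q_j$ project onto the scaling functions and the wavelets of level $j$. For $0\le r\le m$,

$$\|U\|_{W_2^r(\mathbb R^d)}^2\approx\|\Pi_0U\|_{L_2}^2+\sum_{l\ge0}2^{2lr}\|Q_lU\|_{L_2}^2 .$$

For $U\in W_2^m(\mathbb R^d)$ the expansion $U=\Pi_jU+\sum_{l\ge j}Q_lU$ converges uniformly. The kernel of $\Pi_j$ vanishes for $|x-y|>C2^{-j}$. It is $O(2^{jd})$, and its gradient is $O(2^{j(d+1)})$.

Choose $j$ with $2^{-j}\le h<2^{1-j}$. Let $\{e_\lambda\}$ list the scaling functions of level $j$, together with the wavelets of each level $l\ge j$ multiplied by $2^{-(l-j)m}$. Since $m>d/2$,

$$\sup_x\sum_\lambda e_\lambda(x)^2\lesssim h^{-d}. \tag{3.3}$$

For a finite signed measure $\nu$ on $\Omega$ put

$$\|\nu\|_*^2=\sum_\lambda\nu(e_\lambda)^2,\qquad \|\nu\|_{\max}=h^{-d/2}\max|\nu(e_\lambda)|,$$

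where the maximum is over the scaling functions only.

### 3.2. Properties of the Scale

Let $\Omega(x,\delta)$ be the intersection of $\Omega$ with the open ball of radius $\delta$ about $x$. Define the oscillation $\omega_\delta u(x)=\sup_{y\in\Omega(x,\delta)}|u(y)-u(x)|$.

**Lemma 3.1.** *Let $u\in W_2^m(\Omega)$, $0<\rho\le1$ and $0<\delta\le h\le1$.*

(a) $\|u\|_0\lesssim F(u)^{1/2}+\rho^{-d/2}F(u)+\rho^m\|u\|_m$.

(b) $F(\omega_\delta u)\lesssim(\delta/h)\{F(u)+\mu\|u\|_m^2\}$ *and* $\|\omega_\delta u\|_0^2\lesssim(\delta/h)[u]_h^2$.

(c) $|\nu(u)|\lesssim\|\nu\|_*\{F(u)+\mu\|u\|_m^2\}^{1/2}+\|\nu\|_{\max}F(u)$ *and* $|\nu(u)|\lesssim\|\nu\|_*[u]_h$.

(d) *If $u\in\Theta$ and $\Phi(u)\le1$, then $\mu\|u\|_m^2\lesssim\Phi(u)$.*

Proof: Put $U=\mathcal Eu=\mathcal Eu'+\mathcal Eu''$.

(a) Take a level $i$ with $2^{-i}\approx\rho$. Then $\|U-\Pi_iU\|_{L_2}\lesssim\rho^m\|u\|_m$. The operator $\Pi_i$ has norm one on $L_2$, and norm $O(\rho^{-d/2})$ from $L_1$ to $L_2$. Apply these two bounds to $\mathcal Eu'$ and $\mathcal Eu''$.

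(b) Let $T$ average over balls of radius $Ch$. The gradient bound for the kernel gives

$$\omega_\delta(\Pi_jU)\lesssim(\delta/h)\{T|\mathcal Eu'|+T|\mathcal Eu''|\}.$$

At any point, $|Q_lU|+2^{-l}|\nabla Q_lU|$ is at most $C2^{ld/2}$ times the largest absolute coefficient of a level $l$ wavelet whose support contains the point. The $\delta$-neighborhood of such a support has volume $O((2^{-l}+\delta)^d)$. Bounding a maximum of squares by their sum,

$$\|\omega_\delta(Q_lU)\|_0^2\lesssim\min(1,\delta2^l)^2(1+\delta2^l)^d\,\|Q_lU\|_{L_2}^2\lesssim\{\delta2^l+(\delta2^l)^d\}2^{-2lm}\|u\|_m^2 .$$

Since $m>d/2\ge1/2$, it follows that $\sum_{l\ge j}\|\omega_\delta(Q_lU)\|_0\lesssim(\delta/h)^{1/2}h^m\|u\|_m$. Hence $\omega_\delta u\le a+b$, where

$$\|a\|_0^2\lesssim(\delta/h)\{\|u'\|_0^2+\mu\|u\|_m^2\},\qquad\|b\|_{L_1}\lesssim(\delta/h)\|u''\|_{L_1}.$$

This proves the first bound. For the second use the splitting $u'=u$, $u''=0$.

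(c) By the Cauchy–Schwarz inequality, $|\sum_{l\ge j}\nu(Q_lU)|\lesssim\|\nu\|_*h^m\|u\|_m$. Also $\nu(\Pi_jU)=\int zU$, where $z=\sum\nu(e_\lambda)e_\lambda$ is summed over the scaling functions. Here $\|z\|_{L_2}\le\|\nu\|_*$ and $\|z\|_\infty\lesssim\|\nu\|_{\max}$. Thus

$$|\nu(\Pi_jU)|\lesssim\|\nu\|_*\|u'\|_0+\|\nu\|_{\max}\|u''\|_{L_1}.$$

The two splittings used in (b) give the two bounds.

(d) Insert (a), with $\rho$ a small constant, in B(ii). As $F(u)\le1$, this gives $\|u\|_m^2\lesssim J(u)+F(u)$. *Q.E.D.*

**Lemma 3.2.** *Assume B(iii) with $s\le m$, or B(iii′) with $m$ an integer. There is $\theta_*\in\Theta$ such that, with $w=\theta_*-\theta_0$,*

$$\|\theta_*\|_\infty\lesssim1,\qquad\|w\|_0\lesssim h^s,\qquad\|\theta_*\|_m\lesssim h^{s-m}.$$

*Under B(iii), $\|w\|_r\lesssim h^{s-r}$ for $0\le r\le s$. Under B(iii′), $\|D^\alpha w\|_\infty\lesssim h^{s-|\alpha|}$ for $|\alpha|<s$, and $\|D^\alpha\theta_*\|_\infty\lesssim h^{s-m}$ for $|\alpha|\le m$.*

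Proof: Take $K\in C_c^\infty(\mathbb R^d)$ with integral one and vanishing moments of orders $1,\dots,\lceil m\rceil$. Convolve $\mathcal E\theta_0$, or the Hölder extension, with $h^{-d}K(\cdot/h)$. The result is bounded. The Sobolev estimates follow from $|1-\hat K(\xi)|\lesssim|\xi|^{s-r}$ and $|\hat K(\xi)|\lesssim(1+|\xi|)^{s-m}$. The Hölder estimates follow from Taylor's formula. Finally subtract the mean over $\Omega$, which is $O(h^s)$. *Q.E.D.*

When $s>m$, set $\theta_*=\theta_0$ and $w=0$.

## 4. Rates of Convergence for a General Penalty

### 4.1. Additional Notation and the Main Bounds

Assumptions A, B(i), B(ii) and (2.1) are in force in §4 and §5. Fix $\delta=\delta_n$ with

$$\vartheta:=(\delta/h)^{1/2}\to0,\qquad n\delta^d/\log n\to\infty.$$

Let $\kappa$ be a sufficiently large constant. A measure $\pi$ on $\Omega$ is called *regular* if

$$\kappa^{-1}\delta^d\le\pi(\Omega(x,\delta))\le\kappa\delta^d\quad\text{for all }x\in\Omega.$$

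The sets $\Omega(x,\delta)$ have volume $\approx\delta^d$. By Fubini's theorem, $\int_\Omega\pi(g1_{\Omega(x,\delta)})\,dx\approx\delta^d\pi(g)$ for $g\ge0$. Therefore, if $\pi$ is regular and $g\ge0$ is continuous,

$$\int_\Omega\inf_{\Omega(x,\delta)}g\ dx\lesssim\pi(g)\lesssim\int_\Omega\sup_{\Omega(x,\delta)}g\ dx. \tag{4.1}$$

A triple $(\pi_t,A,\eta)$ is *regular* if $\eta$ is regular and $\pi_t$ is regular for $A$-almost every $t$. These measures, and $A$, then have total mass $\approx1$. The limiting triple is regular by Assumption A and the boundedness of $\theta_0$.

Three lemmas are needed. They are proved in §4.2.

**Lemma 4.1. (Curvature)** *For large $n$ the following holds for every regular triple and all bounded functions $\theta$ and $f$. If $u\in\Theta$ and $\Phi(u)\le1$, then*

$$\mathcal D(\theta;u+f)+\mu J(u)\ge c\,\Phi(u)-C\int\pi_t(f^2)\,dA,$$

*where $c$ and $C$ may depend on an upper bound for $\|\theta\|_\infty$.*

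**Lemma 4.2. (Regularity of the Sample)** *There are events $G_n$ with $\Pr(G_n)\to1$ on which the sample triple is regular. Moreover, let $f$ be a measurable map from $\Omega$ to a separable Hilbert space, with $\|f\|\le b$ and $\pi(\|f\|^2)\le\sigma^2$ for every regular $\pi$. Then for $y>0$,*

$$\Pr\Big(G_n\cap\big\{\|Z(f)\|>C(\sigma\sqrt{y/n}+by/n)\big\}\Big)\le2e^{-y}. \tag{4.2}$$

**Lemma 4.3. (Size of the Score)** *If $\theta$ is nonrandom and $\|\theta\|_\infty\lesssim1$, then $\mathrm E\|Z_\theta\|_*^2\lesssim(nh^d)^{-1}$.*

**Theorem 4.4. (Convergence in the Mixed Scale)** *Assume B(iii), or B(iii′) with $m$ an integer. For large $n$, $\theta_\mu$ exists and is unique. The same holds for $\hat\theta_{n\mu}$ with probability tending to one. Furthermore,*

$$\Phi(\theta_\mu-\theta_*)\lesssim h^{2s},\qquad\Phi(\hat\theta_{n\mu}-\theta_*)=O_p(\varepsilon_n^2).$$

Proof: There are $O(h^{-d})$ scaling functions of level $j$ whose supports meet $\Omega$. Apply (4.2) to each, with $b\approx h^{-d/2}$, $\sigma\approx1$ and $y=2\log n$. This gives

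$$\|Z\|_{\max}=O_p\big(\{\log n/(nh^d)\}^{1/2}\big)=o_p(1).$$

Let $\beta^2=\int\pi_{nt}(w^2)\,d\bar N$. The intensity of $\bar N$ is at most $e^{k_2}\lambda_0$, so $\mathrm E\beta^2\lesssim\|w\|_0^2\lesssim h^{2s}$.

Work on $G_n$, and let $u\in\Theta$ with $\Phi(u)\le1$. By (2.3),

$$l_{n\mu}(\theta_*+u)-l_{n\mu}(\theta_*)=\mathcal D(\theta_0;u+w)+\mu J(u)-\mathcal D(\theta_0;w)-Z(u)+2\mu J(\theta_*,u). \tag{4.3}$$

Lemma 4.1 applies to the first two terms. Since $w$ is bounded, $\mathcal D(\theta_0;w)\lesssim\beta^2$. By Lemma 3.1(c) and (d),

$$|Z(u)|\lesssim\|Z\|_*\Phi(u)^{1/2}+\|Z\|_{\max}\Phi(u).$$

If $s\le m$, then $\mu|J(\theta_*,u)|\lesssim h^s\Phi(u)^{1/2}$ by the Cauchy–Schwarz inequality and Lemma 3.2. If $s>m$, then B(iii), (3.2) and Lemma 3.1(a),(d) give

$$\mu|J(\theta_*,u)|\lesssim h^s[u]_h\lesssim h^s\Phi(u)^{1/2}+h^{s-d/2}\Phi(u),$$

and here $h^{s-d/2}\to0$. So, with probability tending to one, (4.3) is at least

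$$c\,\Phi(u)-C(h^s+\|Z\|_*)\Phi(u)^{1/2}-C\beta^2$$

for all such $u$. This is positive when $\Phi(u)=\tau:=C'(h^{2s}+\|Z\|_*^2+\beta^2)$, for a large constant $C'$. By Lemma 4.3, $\tau=O_p(\varepsilon_n^2)$. In particular $\tau\le1$ with probability tending to one.

The set $\{u\in\Theta:\Phi(u)\le\tau\}$ is then closed, convex and, by Lemma 3.1(d), bounded. The continuous convex function (4.3) attains its minimum on this set. The minimum is at most zero, so it is attained where $\Phi<\tau$. By convexity it is a global minimum.

If $\theta$ and $\theta'$ are both minimizers, a small positive multiple $u$ of $\theta'-\theta$ satisfies $\mathcal D(\theta;u)+\mu J(u)=0$. Lemma 4.1 forces $u=0$.

For the limiting triple the same argument applies, with $Z$ replaced by zero and $\beta^2\lesssim h^{2s}$. *Q.E.D.*

**Corollary 4.5.** *Under B(iii), $\|\hat\theta_{n\mu}-\theta_0\|_{L_1}=O_p(\varepsilon_n)$, and for $0\le r\le\min(s,m)$,*

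$$\|\hat\theta_{n\mu}-\theta_0\|_r=O_p\Big(h^{-r}\varepsilon_n\,(1+\varepsilon_nh^{-d/2})^{2(m-r)/(2m+d)}\Big).$$

*If $s\ge d/2$ and $nh^{2d}\ge k_1$, then $\|\theta_\mu\|_\infty\lesssim1$ and $\|\hat\theta_{n\mu}\|_\infty=O_p(1)$.*

Proof: Let $u=\hat\theta_{n\mu}-\theta_*$. Then $F(u)=O_p(\varepsilon_n^2)$ and $\|u\|_m=O_p(h^{-m}\varepsilon_n)$. The first of these, with Lemma 3.2, gives the $L_1$ bound.

Take $\rho=h(1+\varepsilon_nh^{-d/2})^{2/(2m+d)}$. Then $\rho\to0$ and $\rho^{-d/2}\varepsilon_n\le(\rho/h)^m$. By Lemma 3.1(a), $[u]_\rho=O_p(\varepsilon_n(\rho/h)^m)$. Now (3.2) and Lemma 3.2 give the Sobolev bound.

Under the final conditions $\varepsilon_nh^{-d/2}\lesssim1$. Thus $\rho\approx h$, and (3.2) gives $\|u\|_\infty=O_p(1)$. For $\theta_\mu$, replace $\varepsilon_n$ by $h^s$. *Q.E.D.*

**Theorem 4.6. (Bias and Variability)** *Assume B(iii). If $\|\theta_\mu\|_\infty\lesssim1$ and $\|\hat\theta_{n\mu}\|_\infty=O_p(1)$, then (i) and (ii) of Theorem 2.1 hold.*

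Proof: By (3.1) and Lemma 3.1(d),

$$[u]_h^2\lesssim(1+\|u\|_\infty)\Phi(u)\qquad\text{if }u\in\Theta,\ \Phi(u)\le1. \tag{4.4}$$

Thus $[\theta_\mu-\theta_*]_h\lesssim h^s$, and (i) follows from (3.2) and Lemma 3.2.

Next let $u=\hat\theta_{n\mu}-\theta_\mu$. By Theorem 4.4, $\Phi(u)\le1$ with probability tending to one. Since $l_\infty'(\theta_\mu)u+2\mu J(\theta_\mu,u)=0$,

$$0\ge l_{n\mu}(\hat\theta_{n\mu})-l_{n\mu}(\theta_\mu)=\mathcal D(\theta_\mu;u)+\mu J(u)-Z_{\theta_\mu}(u).$$

Lemmas 4.1 and 3.1(c) give $\Phi(u)\lesssim\|Z_{\theta_\mu}\|_*[u]_h$. By (4.4) and Lemma 4.3, $[u]_h=O_p((nh^d)^{-1/2})$. Part (ii) follows from (3.2). *Q.E.D.*

### 4.2. Proofs of Lemmas 4.1, 4.2 and 4.3

**Proof of Lemma 4.1.** For a probability measure $P$ and a bounded $v$ with $Pv=0$,

$$\log Pe^v\ge c\,PH(v). \tag{4.5}$$

To see this, put $a=P|v|$, so that $PH(v)\le a$. If $a\le4$, use $e^y-1-y\ge cH(y)$ and the concavity of the logarithm. If $a>4$, Jensen's inequality gives $Pe^v\ge Pe^{v_+}-1\ge e^{a/2}-1\ge e^{a/4}$.

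Put $a_t=P_{\theta t}(u+f)$. For regular $\pi_t$, the density of $P_{\theta t}$ with respect to $\pi_t$ is bounded below in terms of $\|\theta\|_\infty$. So (2.3), (4.5) and (3.1) give, with $0<c_1\le1$,

$$\mathcal D(\theta;u+f)\ge c_1\int\pi_t(H(u-a_t))\,dA-C\int\pi_t(f^2)\,dA. \tag{4.6}$$

Let $a$ be any constant. As $u$ has mean zero, Jensen's inequality gives $|\Omega|H(a)\le F(u-a)$, and hence $F(u)\le4F(u-a)$. By (4.1), (3.1) and Lemma 3.1(b),(d),

$$\pi_t(H(u-a))\ge c\{\tfrac12F(u-a)-F(\omega_\delta u)\}\ge c'F(u)-C\vartheta^2\Phi(u).$$

It follows that $\int\pi_t(H(u-a_t))\,dA+\mu J(u)\ge c\,\Phi(u)$ once $\vartheta$ is small, irrespective of $\theta$. Combine this with (4.6). *Q.E.D.*

**Proof of Lemma 4.2.** A martingale inequality is derived first, by the method of Pinelis[14]. Let $W=\sum_i\int_0^\cdot\xi_i\,dM_i$, with predictable Hilbert space valued $\xi_i$. Suppose $\|\xi_i\|\le b'$ and $\sum_i\|\xi_i\|^2\lambda_i\le v$, where $v$ is nonrandom and $\int_0^1v=V$. Then

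$$\Pr\{\|W(1)\|>3\max(\sqrt{Vy},\,b'y)\}\le2e^{-y}. \tag{4.7}$$

Indeed, let $\phi(x)=\cosh(\tau\|x\|)$ with $0<\tau\le1/b'$. Its Hessian has norm at most $\tau^2\phi(x)$, and $\phi(x+\xi)\le e\,\phi(x)$ for $\|\xi\|\le b'$. Hence

$$\phi(x+\xi)-\phi(x)-\phi'(x)\xi\le2\tau^2\|\xi\|^2\phi(x).$$

By the change of variables formula, the compensator of $\phi(W)$ has density at most $2\tau^2v\,\phi(W)$. Thus $\phi(W(t))\exp(-2\tau^2\int_0^tv)$ is a nonnegative local supermartingale, and $\mathrm E\phi(W(1))\le e^{2\tau^2V}$. Markov's inequality with $\tau=\min(1/b',\sqrt{y/V})$ gives (4.7).

Now cover $\Omega$ by $O(\delta^{-d})$ balls of radius $\delta/2$ with centers $x_a\in\Omega$. Let $\mathcal B$ consist of the sets $\Omega(x_a,\delta/2)$ and $\Omega(x_a,2\delta)$. Each $\Omega(x,\delta)$ lies between two of these. So a measure giving mass $\approx\delta^d$ to every $B\in\mathcal B$ is regular.

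Let $\chi(t)$ indicate that $\frac12\le\pi_{nt}(B)/\pi_t^0(B)\le2$ for all $B\in\mathcal B$. This process is predictable. For fixed $t$, $n\pi_{nt}(B)$ is binomial, so Chernoff's inequality gives

$$\Pr\{\chi(t)=0\}\le p_n:=C\delta^{-d}e^{-cn\delta^d},\qquad np_n\to0.$$

Therefore $\mathrm E\sum_i\int(1-\chi)\,dN_i\lesssim np_n$ and $\mathrm E\int(1-\chi)\,d\Lambda_0\lesssim p_n$. With probability tending to one, then, $\chi=1$ at every jump of $\bar N$ and $\int\chi\,d\Lambda_0\ge k_1/2$. On this event

$$\eta_n(B)=\int\chi\,\pi_{nt}(1_Be^{\theta_0})\,d\Lambda_0+\frac1n\sum_i\int\chi\,1_B(X_i)\,dM_i .$$

The first term is $\approx\delta^d$. Apply (4.7) to the second, with $b'=1/n$, $V\approx\delta^d/n$ and $y$ a small multiple of $n\delta^d$. With probability tending to one it is at most half the first in absolute value, for all $B\in\mathcal B$. Let $G_n$ be the intersection of these events. On $G_n$ the sample triple is regular.

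Finally, $\sum_i\{f(X_i)-P_{\theta_0t}f\}\lambda_i=0$ for the sample triple. Hence on $G_n$,

$$Z(f)=\frac1n\sum_i\int\chi\,\{f(X_i)-P_{\theta_0t}f\}\,dM_i .$$

Inequality (4.7) applies with $b'=2b/n$ and $v=C\sigma^2\lambda_0/n$. This is (4.2). *Q.E.D.*

**Proof of Lemma 4.3.** By (3.3) it suffices to show that $\mathrm EZ_\theta(f)^2\lesssim\|f\|_0^2/n$ for bounded real $f$. Write

$$l_n'(\theta)f=\frac1n\sum_i\int\{P_{\theta t}f-f(X_i)\}(dM_i+\lambda_i\,dt).$$

The martingale part has second moment at most $Cn^{-1}\mathrm E\int\pi_{nt}(f^2)\,d\Lambda_0\lesssim\|f\|_0^2/n$.

Put $f_t=f-\pi_t^0(fe^\theta)/\pi_t^0(e^\theta)$. Then $\|f_t\|_0\lesssim\|f\|_0$, $\pi_t^0(f_te^\theta)=0$, and $l_\infty'(\theta)f=-\int\pi_t^0(f_te^{\theta_0})\,d\Lambda_0$. The compensator part is unchanged when $f$ is replaced by $f_t$. Its difference from $l_\infty'(\theta)f$ is therefore

$$\int\Big\{\frac{\pi_{nt}(e^{\theta_0})}{\pi_{nt}(e^\theta)}(\pi_{nt}-\pi_t^0)(f_te^\theta)-(\pi_{nt}-\pi_t^0)(f_te^{\theta_0})\Big\}\,d\Lambda_0 .$$

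The ratio is bounded, and each centered average has variance $O(\|f\|_0^2/n)$. The Cauchy–Schwarz inequality in $t$ completes the proof. *Q.E.D.*

## 5. Differential Penalties

Assumption C holds in this section. The form $J$ is then defined on all of $W_2^m(\Omega)$ and vanishes when either argument is constant. By B(ii),

$$\|v\|_m^2\lesssim J(v)+\|v\|_0^2,\qquad v\in W_2^m(\Omega). \tag{5.1}$$

Since $l$ also ignores constants, a minimizer $\theta$ of $l+\mu J$ over $\Theta$ satisfies

$$l'(\theta)g+2\mu J(\theta,g)=0\qquad\text{for all }g\in W_2^m(\Omega). \tag{5.2}$$

This equation will be tested against functions concentrated near one point. For $x\in\bar\Omega$ and $0<R\le1$ let

$$\zeta(y)=\zeta_{x,R}(y)=\exp\big\{1-(1+|y-x|^2/R^2)^{1/2}\big\}.$$

Then $\zeta\le\zeta(x)=1$, $\int\zeta^2\lesssim R^d$, and $|D^\alpha\zeta^{\pm1}|\lesssim R^{-|\alpha|}\zeta^{\pm1}$ for $|\alpha|\le m$. Over a distance $R$, $\zeta$ changes by a factor of at most $e$. In particular, (4.1) gives $\pi(\zeta^2)\lesssim R^d$ for regular $\pi$ when $R\ge\delta$.

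### 5.1. A Uniform Bound for the Estimator

**Lemma 5.1.** *For $u\in W_2^m(\Omega)$ and $v=\zeta u$,*

$$2J(u,\zeta^2u)\ge J(v)-CR^{-2m}\|v\|_0^2,$$

*with $C$ independent of $x$ and $R$.*

Proof: By Leibniz's rule, $D^\alpha u=\zeta^{-1}(D^\alpha v+q_\alpha)$ and $D^\beta(\zeta^2u)=\zeta(D^\beta v+q_\beta')$. The remainders $q_\alpha,q'_\beta$ are bounded pointwise by $C\sum_{|\gamma|<m}R^{|\gamma|-m}|D^\gamma v|$. Let $0<\tau\le1$. By (3.2) with $\rho=\tau R$, their $L_2$ norms are at most $C(\tau\|v\|_m+\tau^{-m}R^{-m}\|v\|_0)$. The factors $\zeta^{\pm1}$ cancel in each product, so

$$|J(u,\zeta^2u)-J(v)|\le C\tau\|v\|_m^2+C_\tau R^{-2m}\|v\|_0^2 .$$

Use (5.1) and take $\tau$ small. *Q.E.D.*

The next theorem is the central step. It is deterministic, and the true function enters only through the regularity of the triple. The width of the weight is chosen in terms of the maximum that is to be bounded.

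**Theorem 5.2. (Uniform Bound)** *There is a constant $K$ such that, for large $n$ and every regular triple, any minimizer of $l+\mu J$ over $\Theta$ has supremum norm at most $K$.*

Proof: Add a constant to the minimizer so that the resulting function $\theta$ satisfies $\int dA(t)/\pi_t(e^\theta)=1$. It is enough to bound $M=\|\theta\|_\infty$, because the minimizer is $\theta$ minus its mean.

The measure $\nu=\int\pi_t\,dA(t)/\pi_t(e^\theta)$ integrates the risk measures against the Breslow hazard. It is a probability mixture of regular measures, and so is regular. By (2.2), equation (5.2) becomes

$$\nu(ge^\theta)-\eta(g)+2\mu J(\theta,g)=0. \tag{5.3}$$

Suppose $M\ge1$, and choose $x\in\bar\Omega$ with $|\theta(x)|=M$. For a constant $L\ge1$ to be fixed below, put

$$R=\min\{1,\ h(LM)^{1/(2m)}\}\ge h.$$

Let $\zeta=\zeta_{x,R}$ if $R<1$, and $\zeta\equiv1$ if $R=1$. Define

$$v=\zeta\theta,\qquad g=\zeta^2\theta,\qquad I=\int_\Omega|g|,\qquad V=\mu J(v).$$

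Note that $\|v\|_0^2\le MI$.

*The penalty term.* If $R<1$, then $\mu R^{-2m}=(LM)^{-1}$, and Lemma 5.1 gives

$$2\mu J(\theta,g)\ge V-CI/L. \tag{5.4}$$

If $R=1$ the left side equals $2V$, so (5.4) still holds.

*The likelihood term.* For every $a\ge1$ there is $C_a$ with $ye^y\ge ay_+-C_a$ for all real $y$. Thus

$$\nu(ge^\theta)-\eta(g)\ge a\,\nu(g_+)-\eta(g_+)+\eta(g_-)-C_a\nu(\zeta^2).$$

Apply (4.1) to each term, using $\omega_\delta(g_\pm)\le\omega_\delta g$. For a sufficiently large constant $a$,

$$\nu(ge^\theta)-\eta(g)\ge cI-C\int_\Omega\omega_\delta g-CR^d. \tag{5.5}$$

Since $g=\zeta v$, we have $\omega_\delta g\lesssim\zeta\{\omega_\delta v+(\delta/R)|v|\}$. The Cauchy–Schwarz inequality, Lemma 3.1(b) and (5.1) now give

$$\int_\Omega\omega_\delta g\lesssim\vartheta R^{d/2}[v]_h\lesssim\vartheta R^{d/2}\{(MI)^{1/2}+V^{1/2}\}. \tag{5.6}$$

*Conclusion.* The constants in (5.4)–(5.6) do not depend on $L$ or $M$. Fix $L$ so large that $CI/L$ in (5.4) is at most half of $cI$ in (5.5). Then (5.3) yields

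$$I+V\lesssim R^d+\vartheta R^{d/2}\{(MI)^{1/2}+V^{1/2}\},$$

and hence, by Young's inequality,

$$I+V\lesssim R^d(1+\vartheta^2M).$$

On the other hand $|v(x)|=M$. By (3.2) with $\rho=R$, (5.1), and $R^{2m}\le\mu LM$,

$$M^2\lesssim R^{-d}\{\|v\|_0^2+R^{2m}J(v)\}\lesssim R^{-d}M(I+V).$$

Therefore $M\le C(1+\vartheta^2M)$. Since $\vartheta\to0$, $M\le2C$ for large $n$. *Q.E.D.*

By Lemma 4.2 and Theorem 4.4, it follows that $\|\theta_\mu\|_\infty\le K$ for large $n$, and $\|\hat\theta_{n\mu}\|_\infty\le K$ with probability tending to one.

### 5.2. Proof of Theorem 2.2

Let $u=\hat\theta_{n\mu}-\theta_*$. Theorems 4.4 and 5.2, with (4.4), give $[u]_h=O_p(\varepsilon_n)$. Work on the part of $G_n$ where $\hat\theta_{n\mu}$ exists. For $x\in\Omega$ put $\zeta=\zeta_{x,R}$ and $v=\zeta u$, where now $R=Lh$ and $L\ge1$ is a constant to be chosen. Equation (5.2) with $g=\zeta v$ reads

$$\{l_n'(\hat\theta_{n\mu})-l_n'(\theta_0)\}g+2\mu J(u,g)=Z(\zeta v)-2\mu J(\theta_*,\zeta v). \tag{5.7}$$

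By (2.2), the first term is the integral of $\operatorname{Cov}_P(u+w,\zeta v)$ with respect to $d\bar N(t)\,d\tau$, $0\le\tau\le1$, where $P=P_{\theta_0+\tau(u+w),t}$. By Theorem 5.2, the density of $P$ with respect to $\pi_{nt}$ is $\approx1$. Moreover,

$$\begin{aligned}\operatorname{Cov}_P(u+w,\zeta v)&=P(v^2)+P(\zeta wv)-P(u+w)P(\zeta v)\\&\ge\tfrac12P(v^2)-C\,P(\zeta^2)\{\|w\|_\infty^2+P(u^2)\}.\end{aligned}$$

From (4.1) and Lemma 3.1(b), $P(u^2)\lesssim[u]_h^2$ and $P(v^2)\ge c\|v\|_0^2-C\vartheta^2[v]_h^2$. With Lemmas 3.2 and 5.1, the left side of (5.7) is therefore at least

$$(c-CL^{-2m})\|v\|_0^2+\mu J(v)-C\vartheta^2[v]_h^2-CR^d(h^{2s}+[u]_h^2).$$

Fix $L$ large. By (5.1), for large $n$ this is at least $c[v]_h^2-Ch^d(h^{2s}+[u]_h^2)$.

On the right side of (5.7), Lemma 3.1(c) gives $|Z(\zeta v)|\lesssim\|\zeta Z\|_*[v]_h$. Lemma 3.2, Leibniz's rule and (3.2) give

$$\mu|J(\theta_*,\zeta v)|\lesssim h^{m+s}\sum_{k=0}^mh^{k-m}\|\zeta\|_0\|v\|_k\lesssim h^{s+d/2}[v]_h .$$

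Hence $h^{-d/2}[v]_h\lesssim h^s+[u]_h+h^{-d/2}\|\zeta Z\|_*$. Now differentiate $u=\zeta^{-1}v$ and use (3.2). For all $x\in\Omega$ simultaneously,

$$h^{|\alpha|}\sup_{\Omega(x,h)}|D^\alpha u|\lesssim h^s+[u]_h+h^{-d/2}\|\zeta_{x,R}Z\|_* . \tag{5.8}$$

The last norm equals $\|Z(f)\|$ for the $\ell_2$-valued map $f=(\zeta e_\lambda)_\lambda$. By (3.3), $\|f\|\lesssim h^{-d/2}\zeta$. So (4.2) applies with $b\approx h^{-d/2}$ and $\sigma\approx1$. In view of (2.1), for $1\le y\le2\log n$,

$$\Pr\big(G_n\cap\{\|\zeta_{x,R}Z\|_*>C\sqrt{y/n}\}\big)\le2e^{-y}.$$

For the pointwise bound take $y$ a large constant. For the uniform bound take $y=2\log n$, and let $x$ run over the centers of $O(h^{-d})$ sets $\Omega(x,h)$ covering $\Omega$. In each case combine (5.8) with $\|D^\alpha w\|_\infty\lesssim h^{s-|\alpha|}$. *Q.E.D.*

## 6. Sharpness of the Results

### 6.1. The Minimax Rate

The next statement is a routine application of Fano's method, included to justify the term minimax. For the $L_2$ norm and kernel classes, see Theorem 8 of [18].

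**Theorem 6.1.** *Let $0\le r<s\le m$. In the uniform model there is $c>0$ such that, for large $n$ and every estimator $\tilde\theta$,*

$$\sup_{\theta_0}\Pr\{\|\tilde\theta-\theta_0\|_r\ge c\,n^{-(s-r)/(2s+d)}\}\ge c.$$

*The supremum is over mean zero functions with $\|\theta_0\|_s\le1$ and $\|\theta_0\|_\infty\le1$.*

Proof: Take $\rho=2^{-l}\approx n^{-1/(2s+d)}$. There are $q\approx\rho^{-d}$ wavelets of level $l$ supported in $\Omega$. Consider their linear combinations with coefficients in $\{0,a\rho^{s+d/2}\}$. For a small constant $a$ these lie in the stated class. By the Varshamov–Gilbert lemma, at least $2^{q/8}$ of them are pairwise $ca\rho^{s-r}$ apart in $\|\cdot\|_r$. The Kullback–Leibler divergence between two of the sample distributions is

$$n\,\mathrm E_\theta\int_0^1Y(t)\{e^\theta(\theta-\theta')-e^\theta+e^{\theta'}\}(X)\,dt\lesssim n\|\theta-\theta'\|_0^2\lesssim a^2q.$$

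For small $a$, Fano's inequality ([17], Theorem 2.5) bounds the maximal error probability of any test among these hypotheses away from zero. *Q.E.D.*

### 6.2. Proof of Theorem 2.3

The penalty will couple an oscillation of $\theta_0$ to a nonnegative bump located elsewhere. The likelihood resists a downward displacement along the bump only through the events that occur there, and these will be too few.

Consider all forms with $(1-\gamma)J_0\le J\le(1+\gamma)J_0$, and all mean zero $\theta_0$ with $\|\theta_0\|_s\le1$ and $\|\theta_0\|_\infty\le1$. In the uniform model these satisfy A and B with common constants. By Corollary 4.5, for each $k\ge1$ there is $T_k$ such that, for all large $n$ and all such $J$ and $\theta_0$,

$$\Pr\{\hat\theta_{n\mu}\text{ exists uniquely and }\|\hat\theta_{n\mu}-\theta_0\|_{L_1}\le T_kh^s\}\ge1-1/k. \tag{6.1}$$

For $\phi\in C_c^\infty(\Omega)$, integration by parts gives $J_0(u,\phi)=\int u\,(-\Delta)^m\phi$. Fix pairwise disjoint balls $B_1,B_1',B_2,B_2',\dots$ in $\Omega$, and nonzero $\chi_k\in C_c^\infty(B_k)$. At stage $k$ a sample size $n=n_k$ will be chosen, and $h,\mu$ refer to it. None of the constants below depends on these choices.

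*The oscillation.* Let $\phi_k$ be the positive multiple of $\partial_1\{\chi_k(x)\sin(x_1/\ell)\}$ with $J_0(\phi_k)=1$. It has mean zero. The normalizing factor is of exact order $\ell^{m+1}$ as $\ell\to0$. So there is $C_k$ such that, for small $\ell$,

$$\|\phi_k\|_s+\|\phi_k\|_\infty\le C_k\ell^{m-s},\qquad\|\Delta^m\phi_k\|_\infty\le C_k\ell^{-m}.$$

Take $\ell=(2^{k+1}T_kC_k^2)^{1/s}h$, and put

$$S_k=2^{-k}C_k^{-1}\ell^{s-m}=2T_kC_kh^s\ell^{-m}.$$

*The bump.* Fix a smooth $\psi\ge0$ supported in the unit ball, with thin plate energy one. Let $\psi_k=\rho^{m-d/2}\psi((\cdot-x_k)/\rho)$, where $x_k$ is the center of $B_k'$. For small $\rho$ it is supported in $B_k'$ and $J_0(\psi_k)=1$. Also $\mathrm E\eta_n(\psi_k)\le C_0\rho^{m+d/2}$ whenever $\|\theta_0\|_\infty\le1$. Define $\rho$ by

$$kC_0\rho^{m+d/2}=\gamma\mu S_k/2. \tag{6.2}$$

Up to factors depending on $k$ but not on $n_k$, $S_k$ equals $h^{s-m}$ and $\rho$ equals $h^{(m+s)/(m+d/2)}$. So $\ell$ and $\rho$ are as small as required when $n_k$ is large.

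*The example.* Set

$$\theta_0=\sum_kS_k\phi_k,\qquad J(u)=J_0(u)+2\gamma\sum_kJ_0(u,\phi_k)J_0(u,\psi_k).$$

Then $\theta_0$ is continuous with mean zero, and $\|\theta_0\|_s+\|\theta_0\|_\infty\le1$. The $\phi_k$ and $\psi_k$ have disjoint supports, so they are $J_0$-orthonormal. Bessel's inequality gives $|J(u)-J_0(u)|\le\gamma J_0(u)$. As $J$ ignores constants, (5.2) holds.

Let $n=n_k$. By Markov's inequality and (6.2), with probability at least $1-2/k$ the event in (6.1) occurs and $\eta_n(\psi_k)\le\gamma\mu S_k/2$. Suppose both hold. Since $\int\theta_0(-\Delta)^m\phi_k=S_k$,

$$J_0(\hat\theta_{n\mu},\phi_k)\ge S_k-T_kh^sC_k\ell^{-m}=S_k/2.$$

Since $\psi_k\ge0$, (2.2) gives $l_n'(\hat\theta_{n\mu})\psi_k\ge-\eta_n(\psi_k)$. By (5.2),

$$J_0(\hat\theta_{n\mu},\psi_k)+\gamma J_0(\hat\theta_{n\mu},\phi_k)=J(\hat\theta_{n\mu},\psi_k)\le\frac{\eta_n(\psi_k)}{2\mu}\le\frac{\gamma S_k}4 .$$

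Thus $J_0(\hat\theta_{n\mu},\psi_k)\le-\gamma S_k/4$. Because $\theta_0$ vanishes on $B_k'$,

$$\Big|\int(\hat\theta_{n\mu}-\theta_0)\,\Delta^m\psi_k\Big|\ge\gamma S_k/4 .$$

The functional $u\mapsto\int u\,\Delta^m\psi_k$ has norm $O(\rho^{-m})$ on $L_2$ and $O(1)$ on $W_2^m$. By interpolation its norm on $W_2^r$ is $O(\rho^{r-m})$. Consequently

$$\|\hat\theta_{n\mu}-\theta_0\|_r\ge c\,\gamma S_k\rho^{m-r}=c_k\,h^{\,s-r-(m-r)(d-2s)/(2m+d)},$$

where $c_k>0$ does not depend on the sample sizes chosen. Take $n_k$ increasing, large enough for (6.1) and the smallness requirements above, and such that $b_{n_k}\ge1/c_k$. *Q.E.D.*
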